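# Sparse principal component analysis when missingness depends on the latent scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sparse principal component analysis with missing data often rest on a lower bound $\delta$ for the observation probabilities. We study what this bound guarantees when the probabilities may depend on the latent scores, but not on the noise. We consider a Gaussian spiked model with fixed rank $r$, spikes in a fixed interval, and known mean and noise level. The sparsity $s$ exceeds a constant, and $s$, $1/\delta$ and $\log p$ are at most a small power of the sample size $n$. Without dependence on the scores, the minimax risk is at most of order $s\log(ep/s)/(n\delta^2)$. With such dependence, the best possible exponent of $\delta$ in this bound is exactly $5(r+1)/3$. For rank one, the minimax risk is of order
$$\frac{s\log(ep/s)}{n\delta^{8/3}}+\frac{s^{1/3}}{n\delta^{10/3}}.$$
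For higher rank it is of order $s\log(ep/s)/(n\delta^{(5r+3)/3})$, provided that $s\ge\delta^{-(r^2+1)/2}$ and the spikes may differ by a large constant factor. Revealing additional, uncorrupted entries can therefore make every estimator worse by a power of $1/\delta$.

*Key words and phrases.* Sparse PCA, missing not at random, minimax lower bound, semi-random model.

## 1. Introduction

Principal component analysis (PCA) summarizes many variables by a few scores. When the number of variables $p$ exceeds the sample size $n$, consistent estimation generally requires further structure, such as loadings supported on $s$ variables (Johnstone and Lu (2009)). For complete data with fixed rank and signal strength, the minimax risk for the principal subspace is of order $s\log(ep/s)/n$ (Cai, Ma and Wu (2013), Vu and Lei (2013)).

Single-cell RNA sequencing data are far from complete. With such data in mind, Park and Zhao (2019) let each entry have its own observation probability $p_{ij}$, which may depend on the mean, the spikes and the loadings. For fixed rank, spikes and noise level, and under further conditions, their Theorem 1 bounds the squared error by a multiple of $s^3\log^2n/(np_{\min})$. The mechanism enters this bound only through its smallest probability on the support.

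Their model lets $p_{ij}$ depend on every part of the noiseless expression matrix except the scores. Yet the scores describe the state of a cell, and dropout is related to expression level (Pierson and Yau (2015)). We ask how much of such a guarantee survives when this last dependence is allowed.

Most related theory keeps the missingness independent of the scores. For a common observation probability $\delta$, Lounici (2013) showed that the optimal rate for one sparse component has a factor $\delta^{-2}$. Zhu, Wang and Samworth (2022) and Xiong and Pelger (2023) treat heterogeneous patterns without sparsity. Chen et al. (2026) allow informative missingness by imposing a low-rank model on the mechanism. At the other extreme, missingness may depend arbitrarily on the noisy values, and then even a Gaussian mean can be estimated only at a logarithmic rate (Verchand et al. (2026), Caramanis, Kalavasis and Kouridakis (2026)).

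Our model is also semi-random: an adversary sees the noiseless signal and adds entries to a uniform sample. Adversaries of this kind can defeat particular algorithms for matrix completion (Cheng and Ge (2018)) and classification (Larsen, Pabbaraju and Shetty (2026)). They can also shift the threshold for community detection (Moitra, Perry and Wein (2016)). To our knowledge, their effect on the minimax rate of PCA has not been determined.

We show that the risk remains of order $1/n$, but that the exponent of $1/\delta$ rises from at most $2$ to $5(r+1)/3$. The loss occurs even when the support is known and all its variables have strong loadings. We find the exact rate for rank one. For higher rank we find it when $s$ is large and the spikes may differ by a large constant factor. All results assume the Gaussian model and the growth condition of Section 1.3.

Section 2 describes a two-step estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

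### 1.1. Notation

Let $[p]=\{1,\dots,p\}$. For a matrix $V$, let $V_j$ be its $j$th row and $V_B$ the submatrix with rows in $B$. We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for spectral norm and $\|\cdot\|_F$ for Frobenius norm. The density of $N(0,\Sigma)$ is $\varphi_\Sigma$, and $\varphi=\varphi_I$. We abbreviate $B\cup\{j\}$ to $B\cup j$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r,\lambda,\kappa$ below.

### 1.2. Motivation of the exponent

The following heuristic explains the number $5/3$. Take one component proportional to $(1,\pm h)$, with $h$ small. Its sign is visible only in complete rows, which under uniform sampling make up a fraction $\alpha=\delta^2$ of the data.

Now also reveal every row whose score satisfies $|u_i|\le\varepsilon$, where $\varepsilon\gg\alpha$. There are about $n\varepsilon$ complete rows, and their average squared score is of order $(\alpha+\varepsilon^3)/\varepsilon$. Their sample covariance therefore has squared signal-to-noise ratio of order
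$$nh^2(\alpha+\varepsilon^3)^2/\varepsilon .$$
At $\varepsilon=\alpha^{1/3}$ this is $nh^2\alpha^{5/3}$, compared with $nh^2\alpha$ before the rows were added. The informative rows have been diluted by rows that look much like them.

In rank $r$, the mechanism can also make all rows with at most $r$ observed entries uninformative. Then $\alpha$ becomes $\delta^{r+1}$.

### 1.3. Model

Let
$$X=UDV^T+W,\tag{1}$$
where $U\in\mathbb R^{n\times r}$ and $W\in\mathbb R^{n\times p}$ are independent with i.i.d. $N(0,1)$ entries. Here $D=\operatorname{diag}(\lambda_1^{1/2},\dots,\lambda_r^{1/2})$ with $\kappa\lambda\ge\lambda_1\ge\dots\ge\lambda_r\ge\lambda$. The matrix $V\in\mathbb R^{p\times r}$ has orthonormal columns, and its set $S$ of nonzero rows has size at most $s$. This is the model of Park and Zhao (2019) with known mean and noise level. The numbers $r\ge1$, $\lambda>0$ and $\kappa\ge1$ are fixed.

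A *mechanism* is a family of measurable functions $p_{ij}(U)\in[\delta,1]$. Given $(U,W)$, the entries $X_{ij}$ are observed independently with probabilities $p_{ij}(U)$. Let $O_i\subset[p]$ be the set observed in row $i$.

With the loss $L(V,\widehat V)=\|VV^T-\widehat V\widehat V^T\|_F^2$, define
$$R=\inf_{\widehat V}\ \sup_{V,D,(p_{ij})}E\,L(V,\widehat V).$$
The supremum is joint, so the mechanism may also depend on $V$ and $D$. Let $R_0$ be the same quantity for mechanisms that do not depend on $U$. Estimators may be randomized and may use $r,\lambda,\kappa,s,\delta$. Put
$$\alpha=\delta^{r+1},\qquad M=\alpha^{-(r-1)/2}.$$

CONDITION A. We have $n\ge n_0$, $s_0\le s\le p$ and
$$G:=s\log(np)/\delta\le n^{\varsigma}.$$
Here $\varsigma>0$ is a sufficiently small constant depending on $r$, and $n_0,s_0$ are sufficiently large constants.

This condition allows $p$ to be much larger than $n$, and allows $\delta$ to decay polynomially.

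## 2. Proposed method

As in Cai, Ma and Wu (2013), we first form two copies $(X\pm W')/\sqrt2$ of the observed data, using fresh standard Gaussian noise $W'$. The copies have independent standard noises. They share the observation pattern and the scores $z_i=Du_i/\sqrt2$, where $u_i^T$ is row $i$ of $U$.

For nonnegative weights $w=(w_i)$, and with $X_i^T$ denoting row $i$ of a copy, put
$$\Gamma(w)=\sum_iw_i(X_iX_i^T-I),\qquad \widehat\rho_{jB}(w)=\Gamma(w)_{jB}\,\Gamma(w)_{BB}^{-1}.$$
We use only blocks that are observed in every row with $w_i>0$. For $|B|=r$, the regression coefficient $\widehat\rho_{jB}(w)$ targets $V_jV_B^{-1}$, whatever the distribution of the scores in the selected rows.

The first copy is used everywhere except in (3). If any step is undefined, we return an arbitrary orthonormal matrix.

### 2.1. Step 1: Screening and a pilot estimate

Let $\bar w^T$ be the uniform probability weights on $\{i:T\subset O_i\}$. Following Johnstone and Lu (2009), select
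$$\widehat S=\{j:\Gamma(\bar w^{\{j\}})_{jj}>n^{-1/3}\}.$$
Let $B_0$ maximize the smallest eigenvalue of $\Gamma(\bar w^B)_{BB}$ over $r$-subsets $B$ of $\widehat S$. Form the $p\times r$ matrix whose row $j$ is $\widehat\rho_{jB_0}(\bar w^{B_0\cup j})$ for $j\in\widehat S$ and zero otherwise. Let $\widetilde V$ be an orthonormal basis of its column space.

Write $\widetilde\pi_B=\det\widetilde V_B$. We call an $r$-set $B$ an *anchor* if $|\widetilde\pi_B|\ge s^{-r}$, and write $\mathcal B$ for the set of anchors.

### 2.2. Step 2: Weighted regression on the anchors

Let $|T|=r+1$. For each decomposition $T=B\cup j$ with $|B|=r$, and each $J\subset[p]\setminus B$ with $j\in J$ and $|J|\le1/\delta$, define the *basic weights*
$$w_i^{B,j,J}=\frac{1\{T\subset O_i\}}{|O_i\cap J|},\qquad\text{with }0/0=0.$$
Let $\mathcal W_T$ consist of their nonnegative combinations with coefficient sum at most $\log n/(n\alpha^2)$. If $T$ contains an anchor, let $w^T$ solve
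$$\min_{w\in\mathcal W_T}\ \eta(w):=\sum_iw_i^2+\max_iw_i\quad\text{subject to}\quad\Gamma(w)_{BB}\succeq\widetilde V_B\widetilde V_B^T\ \text{ for all anchors }B\subset T.\tag{2}$$
Let $\eta_T$ be the optimal value.

Now, using the second copy, compute
$$Y_j=\sum_{B\in\mathcal B}\widetilde\pi_B^2\,\widehat\rho_{jB}(w^{B\cup j})\,\widetilde V_B,\qquad j\in[p].\tag{3}$$
For $j\in B$, the summand is understood as $\widetilde\pi_B^2\widetilde V_j$. The weights $\widetilde\pi_B^2$ come from the classical representation of least squares as an average of exact fits on $r$-subsets.

### 2.3. Choosing the thresholds

Define
$$\sigma_j^2=\sum_{B\in\mathcal B:\,j\notin B}\eta_{B\cup j}\sum_{B'\subset B\cup j,\ |B'|=r}\widetilde\pi_{B'}^2,\qquad \psi(k)=\frac{\delta^{2/3}+\min(1,M/k)^{2/3}}{n\alpha^{5/3}}.$$
Rank the variables by decreasing $\sigma_j$, and let $k_j$ be the larger of $s$ and the rank of $j$. For a large constant $C_0$, put
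$$\tau_j^2=C_0\psi(k_j)\log(ek_j/s),\qquad\widehat Y_j=Y_j1\{|Y_j|>\tau_j\}.$$
The estimator $\widehat V$ is an orthonormal basis of an $r$-dimensional space containing the columns of $\widehat Y$.

## 3. Theoretical properties

### 3.1. Main results

The first lower bound holds for any spikes, including equal ones, and involves no variable selection.

**THEOREM 1.** *Suppose Condition A holds, and fix any $D$ as in (1). There are two orthonormal matrices with a common support of bounded size, and with all nonzero rows of norm at least $c$, having the following property. For every estimator, one of these matrices $V$ and some mechanism give*
$$P\Big\{L(V,\widehat V)\ge\frac{c}{n\delta^{5(r+1)/3}}\Big\}\ge c.$$

Take $\delta$ to be a small negative power of $n$. Theorem 1 then rules out every bound of the form $s^C\log^C(np)/(n\delta^a)$ with $a<5(r+1)/3$. In particular, a bound like that of Park and Zhao (2019), where $a=1$, cannot extend to this class of mechanisms.

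The second lower bound includes the dependence on $s$ and $p$.

**THEOREM 2.** *Suppose Condition A holds. If $r\ge2$, suppose also that $\kappa\ge\kappa_0(r,\lambda)$ for a sufficiently large constant $\kappa_0$. Then*
$$R\gtrsim\frac{\delta^{2/3}s\log(ep/s)+s^{1/3}}{n\alpha^{5/3}}.$$

**THEOREM 3.** *Suppose Condition A holds. Uniformly over $V$, $D$ and all mechanisms, the estimator of Section 2 satisfies*
$$E\,L(V,\widehat V)\lesssim\frac{\delta^{2/3}s\log(ep/s)+\min\{s^{1/3}M^{2/3},\ s\log(eM),\ s\log(ep/s)\}}{n\alpha^{5/3}}.$$

For comparison, we record a routine extension of the upper bound of Lounici (2013).

**PROPOSITION 1.** *Under Condition A, $R_0\lesssim s\log(ep/s)/(n\delta^2)$ for every fixed $r$.*

### 3.2. Minimax rates

Since $M=1$ when $r=1$, and $s^{1/3}M^{2/3}\le\delta^{2/3}s$ when $s\ge M/\delta$, the theorems give the following.

**COROLLARY 1.** *Suppose Condition A holds.*

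(i) *For every $r,\lambda,\kappa$, the smallest $a$ for which $R\lesssim s\log(ep/s)/(n\delta^a)$ holds uniformly is $a=5(r+1)/3$.*

(ii) *If $r=1$, then*
$$R\asymp\frac{s\log(ep/s)}{n\delta^{8/3}}+\frac{s^{1/3}}{n\delta^{10/3}}.$$

(iii) *If $r\ge2$, $\kappa\ge\kappa_0$ and $s\ge\delta^{-(r^2+1)/2}$, then*
$$R\asymp\frac{s\log(ep/s)}{n\delta^{(5r+3)/3}}.$$

REMARK 1. The convex program (2) can have $p^{O(1/\delta)}$ basic weights. If we allow only $J=\{j\}$ and replace $\psi$ by the constant $1/(n\alpha^{5/3})$, the method runs in polynomial time for fixed $r$. The same proof, with $\ell=1$ in Lemma 3, gives risk $\lesssim s\log(ep/s)/(n\alpha^{5/3})$. Thus the exponent in (i) is attained efficiently.

## 4. Discussion

When missingness depends only on the parameters, a lower bound on the observation probabilities costs at most $\delta^{-2}$ at every fixed rank. When it may also depend on the scores, the cost is a larger power that grows linearly with the rank.

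Several questions remain. For $r\ge2$, our bounds do not match for intermediate $s$, and Theorem 2 does not cover nearly equal spikes. We have not optimized $\varsigma$. The lower bounds persist when the mean and noise level are unknown, but Theorem 3 assumes that both are known.

Our least favorable mechanisms preferentially reveal rows with a small score. They therefore differ from the dropout function $\exp(-\gamma x^2)$ used for single-cell data, and we make no claim about that function. A guarantee that improves on these lower bounds must use some property of the mechanism beyond $p_{\min}$.

## Appendix A: Proofs of the lower bounds

We construct mechanisms one row at a time. Given the score $u$, we draw a *forced set* $F$, and observe its union with an independent Bernoulli($\delta$) subset of $[p]$. For fixed values of the auxiliary randomness used to draw the forced sets, this is a mechanism with $p_{ij}\in\{\delta,1\}$. A lower bound for the mixture therefore also holds for the supremum over mechanisms.

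**LEMMA 1.** *Let $4K\delta\le1$. Let $q$ be a distribution on subsets of $[K]$ with $q(B\cup j)\ge4K\delta\,q(B)$ for all $B$ and $j\notin B$. Then $q$ is the law of the union of a random set $F$ and an independent Bernoulli($\delta$) subset of $[K]$.*

PROOF. Inverting the union operation one coordinate at a time gives the candidate law
$$P(F)=(1-\delta)^{|F|-K}\sum_{B\subset F}\Big(\frac{-\delta}{1-\delta}\Big)^{|F\setminus B|}q(B).$$
It has total mass one. Since $q(B)\le(4K\delta)^{-|F\setminus B|}q(F)$, the terms of the sum with $B\ne F$ have total absolute value at most $\{(1+1/(2K))^K-1\}q(F)\le q(F)$. Hence $P(F)\ge0$. ∎

Both proofs use the following frame. Put $K=r+1+\lceil12r\lambda_r\rceil$ and $v=K^{-1/2}1_K$, so that
$$\lambda_r|v_B|^2\le1/4\qquad\text{whenever }|B|\le2r+1.\tag{4}$$
Fix $A\in\mathbb R^{K\times(r-1)}$ with orthonormal columns orthogonal to $v$, such that any $r-1$ rows of $A$ and any $r$ rows of $[A,v]$ are linearly independent. A generic choice has these properties, because $v^\perp$ projects onto any $r$ coordinates.

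Write $u=(y,t)$ with $y\in\mathbb R^{r-1}$ and $t\in\mathbb R$. If $r=1$, then $A$ and $y$ are absent. Let $\delta_0$ be a sufficiently small constant.

### A.1. Proof of Theorem 1

Choose a unit vector $v'\in\mathbb R^K$ orthogonal to the columns of $[A,v]$. Put $v_\theta=v\cos\theta+v'\sin\theta$ and $V^\theta=[A,v_\theta]$, padded with zero rows. We compare $\theta=0$ with
$$\theta=h:=c_1(n\alpha^{5/3})^{-1/2}\le n^{-1/3}.$$
All nonzero rows have norm at least $K^{-1/2}/2$, and $L(V^0,V^h)=2\sin^2h$.

We show that the squared Hellinger distance between the two laws of one observed row is
$$\lesssim h^2\alpha^{5/3}+e^{-c/h}.\tag{5}$$
For small $c_1$ and large $n_0$, Le Cam's two-point bound (Tsybakov (2009), Chapter 2) then proves the theorem. If $\delta>\delta_0$, complete observation gives (5). So assume $\delta\le\delta_0$.

*The mechanisms.* Put $\varepsilon=\alpha^{1/3}$ and $\zeta=16K\delta$. Given $u$, let the observed pattern $B\subset[K]$ have probabilities
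$$q_u(B)=\begin{cases}\zeta^{|B|}f_B(u),&1\le|B|\le r,\\ \zeta^{|B|}+2^{-K-1}1\{|t|\le\varepsilon\},&|B|>r,\end{cases}$$
with the remaining mass on $\varnothing$.

Under $\theta=0$ we take $f_B=1$. Under $\theta=h$, let $f_B(u)$ be the density of $V^0_BDu$ divided by that of $V^h_BDu$, evaluated at $V^h_BDu$ and clipped to $[1/2,2]$. In both cases $q_u$ is a distribution satisfying Lemma 1. Outside $[K]$ nothing is forced, and the data carry no information.

*Patterns with $|B|\le r$.* The two Gaussian densities defining $f_B$ have nonsingular covariances that differ by $O(h)$. Their log ratio at $x$ is $O(h(1+|x|^2))$, so clipping occurs only where $|x|^2\ge c/h$.

Off that region, the joint density of the pattern and its noiseless entries is identical under the two hypotheses. These patterns thus contribute $O(e^{-c/h})$ to the $L^1$ distance, and adding noise does not increase it. The same bound holds for the empty pattern, because the larger patterns have equal masses under the two hypotheses.

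*Patterns with $|B|>r$.* Reveal $y$, which is independent of $t$ given such a pattern, and subtract its contribution. The remaining observation $x\in\mathbb R^B$ has sub-probability density $m_1g_a+m_2\widetilde g_a$. Here $a=\sqrt{\lambda_r}(v_\theta)_B$, $m_1=\zeta^{|B|}\lesssim\alpha$, $m_2\asymp\varepsilon$, and
$$g_a=\varphi_{I+aa^T},\qquad\widetilde g_a(x)=\varphi(x)\,E\big[e^{-t^2|a|^2/2}\cosh(t\,a^Tx)\ \big|\ |t|\le\varepsilon\big].$$
For bounded $a$, these formulas give
$$\widetilde g_a\gtrsim\varphi,\qquad|\nabla_a\widetilde g_a|\lesssim\varepsilon^2(1+|x|^2)e^{C|x|}\varphi,\qquad|\nabla_ag_a|\lesssim(1+|x|^2)g_a.$$

If $|B|\le2r+1$, then (4) gives $|a|^2\le1/3$ for all $\theta\in[0,h]$, so $g_a\lesssim e^{-3|x|^2/8}$. By $(\sqrt f-\sqrt{f'})^2\le(f-f')^2/f$, the pattern contributes
$$\lesssim h^2(\alpha^2/\varepsilon+\varepsilon^5)\asymp h^2\alpha^{5/3}.$$

If $|B|\ge2r+2$, use subadditivity of the squared Hellinger distance over the two components. The contribution is $\lesssim h^2(m_1+\varepsilon^5)$, and now $m_1\lesssim\alpha^2$. Summing over patterns proves (5). ∎

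### A.2. Proof of Theorem 2

Take $\lambda_r=\lambda$ and let all other spikes equal $\kappa\lambda$. Put $k=\lfloor(s-K)/4\rfloor$, and let $m$ be either $4k$ or $p-K$. Call the variables in $[K]$ *heavy* and the next $m$ variables *light*.

By Massart (2007, Lemma 4.10), there is a family of $k$-sparse unit vectors $\omega\in\mathbb R^m$ with pairwise squared distances at least $1/2$ and log-cardinality at least $ck\log(m/k)$. Define, with zero padding,
$$V^\omega=\begin{pmatrix}A&\sqrt{1-\Delta^2}\,v\\0&\Delta\omega\end{pmatrix},$$
where
$$\beta=\min(1,m\delta),\qquad\mathcal I=\delta^{1+5r/3}\beta^{2/3}\ge\alpha^{5/3},\qquad\Delta^2=\frac{c_2k\log(m/k)}{n\mathcal I}.$$
Condition A ensures that $\Delta^2\le\min\{\mathcal I,1/2,1/(8\lambda)\}$. For distinct members of the family, $L(V^\omega,V^{\omega'})\ge\Delta^2/2$.

*Reduction.* For one row, let $\mathcal F$ be generated by its observed set $O$ and its observed heavy entries. We will construct a mechanism, not depending on $\omega$, such that
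$$I_j:=E\big[1\{j\in O\}\,E(t\mid\mathcal F)^2\big]\lesssim\mathcal I\qquad\text{for every light }j.\tag{6}$$

Assume (6) for now. Let $P_\omega$ be the law of one observed row, and let $Q$ be the law obtained by replacing its light entries by pure noise. Given $\mathcal F$, the chi-square divergence of $P_\omega$ from $Q$ is $E(e^{\chi tt'}\mid\mathcal F)-1$. Here $t,t'$ are independent draws from the conditional law of $t$, and $\chi=\lambda\Delta^2\sum_{j\in O\text{ light}}\omega_j^2\le1/8$.

We have $e^x-1\le x+x^2e^{|x|}$ and $E\,t^2t'^2e^{|tt'|/8}\le E\,t^4e^{t^2/8}<\infty$. Therefore
$$\mathrm{KL}(P_\omega\,\|\,Q)\le\lambda\Delta^2\sum_j\omega_j^2I_j+C\Delta^4\lesssim\Delta^2\mathcal I.$$
For small $c_2$ and large $s_0$, Fano's inequality gives $R\gtrsim\Delta^2$. The choice $m=p-K$, with $\beta\le1$, yields the first term of the theorem. The choice $m=4k$, with $\beta\le s\delta$, yields the second.

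It remains to prove (6). If $\delta>\delta_0$, it follows from $I_j\le1$ for any mechanism. So assume $\delta\le\delta_0$.

*Score distributions that hide $t$.* Let $\Phi=[\sqrt{\kappa\lambda}A,\ \sqrt{\lambda(1-\Delta^2)}\,v]$, so that the heavy signal is $\Phi u$. Let $e$ be the last coordinate vector of $\mathbb R^r$.

For $1\le|B|<r$, let $e_B$ be the projection of $e$ on the row space of $\Phi_B$. Since $A_B$ has full row rank,
$$|e_B|^2=(\Phi_Be)^T(\Phi_B\Phi_B^T)^{-1}\Phi_Be\le C(r,\lambda)/\kappa.$$
With $\gamma=1/\{16r(r+1)\}$, define
$$\Sigma_B=\begin{cases}(1+\gamma|B|)\,(I-ee_B^T-e_Be^T+|e_B|^2ee^T),&1\le|B|<r,\\(1+\gamma r)I,&|B|\ge r,\end{cases}$$
and put $\Sigma_\varnothing=I$. For large $\kappa_0$,
$$I\preceq\Sigma_B\preceq\Sigma_{B\cup j}\preceq(1+\gamma r)I.\tag{7}$$
For $1\le|B|<r$, the vector $\Phi_B\Sigma_Be$ is proportional to $\Phi_B(e-e_B)=0$. So $t$ is independent of $\Phi_Bu$ when $u\sim N(0,\Sigma_B)$.

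Put $b^2=8(r+1)\log(1/\delta)$ and $\mathcal E=\{|t|\le b,\ |y|\le b\}$. By (7),
$$\varphi_{\Sigma_{B\cup j}}\ge2^{-r}\varphi_{\Sigma_B},\qquad\varphi_{\Sigma_B}\le\delta^{-1/2}\varphi\ \text{ on }\mathcal E,\qquad\int_{\mathcal E^c}(b^2+t^2)\varphi_{\Sigma_B}\lesssim\alpha^2.\tag{8}$$

*The mechanism.* Put $\varepsilon=(\delta^r\beta)^{1/3}$ and $\zeta=2^{r+2}K\delta$. If $u\notin\mathcal E$, force nothing. If $u\in\mathcal E$, use one of two branches.

- With probability $\frac12 1\{|t|\le\varepsilon\}$, use the *diluting branch*. Force a uniform $r$-subset of the heavy variables and an independent uniform light variable.
- Otherwise use the *main branch*. Force heavy variables only, in such a way that the joint probability of this branch and a nonempty heavy pattern $B$ is $\zeta^{|B|}\varphi_{\Sigma_B}(u)/\varphi(u)$.

By (8), the latter probabilities sum to $O(\delta^{1/2})$, and the pattern law given the main branch satisfies Lemma 1. Hence the mechanism exists.

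*Patterns with fewer than $r$ heavy variables.* Enlarging $\mathcal F$ can only increase $I_j$, so we reveal whether $u\in\mathcal E$. Rows with $u\notin\mathcal E$ contribute $O(\alpha^2)$ by (8).

On $\mathcal E$, a heavy pattern with $|B|<r$ arises only from the main branch, where the light pattern is independent of $u$. If $B=\varnothing$, the conditional law of $u$ is symmetric and the contribution is zero.

If $B\neq\varnothing$, that law is $N(0,\Sigma_B)$ restricted to $\mathcal E$. Under the unrestricted law, $E(t1_{\mathcal E}\mid X_B)=-E(t1_{\mathcal E^c}\mid X_B)$. Under the restricted law, the conditional mean of $t$ is at most $b$ in absolute value. So the contribution is at most $b\int_{\mathcal E^c}|t|\varphi_{\Sigma_B}\lesssim\alpha^2$.

*The remaining patterns.* Fix a heavy pattern with $|B|\ge r$ and a light pattern $J\ni j$. Put $\nu(J)=\delta^{|J|}(1-\delta)^{m-|J|}$. On $\mathcal E$, the joint density of $u$ and this pattern is
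$$m_1\varphi_{(1+\gamma r)I}(u)+m_2\varphi(u)\frac{1\{|t|\le\varepsilon\}}{P(|t|\le\varepsilon)},\qquad m_1\asymp\delta^{|B|}\nu(J),\quad m_2\asymp\varepsilon\delta^{|B|-r}\nu(J)\frac{|J|}{m\delta}.$$

Reveal $y$. The heavy entries then reduce to the sufficient statistic $x=at+N(0,1)$, where $a\ge0$ and $a^2\le\lambda|v_B|^2$. For the two components $l=1,2$, let $f_l(x,y)$ be the density of $(x,y)$, and let $g_l(x,y)$ be the same integral with an extra factor $t$. The pattern contributes $\int(g_1+g_2)^2/(f_1+f_2)$ to $I_j$.

By symmetry in $t$ and $|t\tanh(atx)|\le a\varepsilon^2|x|$ for $|t|\le\varepsilon$, we have on $|y|\le b$
$$f_2\gtrsim m_2\varphi(x)\varphi(y),\qquad|g_2|\le a\varepsilon^2|x|f_2.$$
If $|B|\le2r+1$, then (4) gives $|g_1|\lesssim m_1(1+|x|)e^{-(x^2+|y|^2)/3}$. The contribution is at most
$$2\int\frac{g_1^2+g_2^2}{f_2}\lesssim\frac{m_1^2}{m_2}+\varepsilon^4m_2.$$
If $|B|\ge2r+2$, reveal the branch as well. The contribution is $\lesssim m_1+\varepsilon^4m_2$, and these values of $m_1$ sum to $O(\alpha^2)$.

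Finally,
$$\sum_{J\ni j}\nu(J)\frac{m\delta}{|J|}=\delta\{1-(1-\delta)^m\}\le\delta\beta,\qquad\sum_{J\ni j}\nu(J)\frac{|J|}{m\delta}\le\frac1m+\delta\le\frac{2\delta}\beta.$$
Hence $I_j\lesssim\delta^{2r+1}\beta/\varepsilon+\varepsilon^5\delta/\beta+\alpha^2\lesssim\mathcal I$, which is (6). ∎

## Appendix B: Proofs of the upper bounds

We use the Gaussian Hanson–Wright inequality (Rudelson and Vershynin (2013)), combined with the Gaussian tail bound, in the following form. Let $g$ be standard Gaussian, $\xi=g^TAg-\operatorname{tr}A+b^Tg$ and $\sigma^2=\|A\|_F^2+|b|^2$. Then $E\xi^4\lesssim\sigma^4$ and
$$P\{|\xi|>C(\sigma\sqrt x+\|A\|x)\}\le4e^{-x}.\tag{9}$$

We write $\widetilde O(x)$ for a quantity bounded in norm by $CG^{C'}x$, where $C'$ depends only on $r$. By Condition A, each of the finitely many such factors below is $O(n^{1/100})$. Put
$$\Lambda(w)=\sum_iw_iz_iz_i^T.$$

### B.1. A good event and the pilot estimate

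Couple the observed sets so that $O_i\supset O_i^0$, where the $O_i^0$ are i.i.d. Bernoulli($\delta$) sets independent of $U$. For an $r$-set $B$ and a nonempty set $J\subset[p]\setminus B$ with $|J|\le1/\delta$, let
$$I(B,J)=\{i:B\subset O_i,\ O_i\cap J\ne\varnothing\}.$$
There are at most $e^{CG}$ such pairs, and at most $e^{CG}$ basic weights. With probability $1-O(1/n)$, the following three statements hold.

**(E1)** We have $\sum_i|z_i|^4\lesssim n$. Also, $\#\{i:|e^Tz_i|\le x\}\lesssim nx+\sqrt{n\log n}$ for all unit vectors $e$ and all $x>0$.

**(E2)** For all $(B,J)$, $\sum_{i\in I(B,J)}z_iz_i^T\succeq cn\alpha|J|\,I$.

**(E3)** In both copies, $\Gamma(w)_{TT}=V_T\Lambda(w)V_T^T+\widetilde O(\sqrt n)$ for all basic weights of every $(r+1)$-set $T$. The same holds for $w_i=1\{T\subset O_i\}$ whenever $|T|\le r+1$.

Statement (E1) follows from Chebyshev's inequality and the Vapnik–Chervonenkis inequality for slabs. For (E2), retain only the rows that qualify through $O_i^0$. They are selected independently of $U$, each with probability at least $\alpha|J|/2$. The Chernoff bound and the standard bound on the smallest singular value of a Gaussian matrix give failure probability at most $2e^{-cn\alpha}$ for each pair. For (E3), condition on $U$ and the pattern, and apply (9) and a union bound.

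By (E1), (E2) and Cauchy–Schwarz, $|I(B,J)|\gtrsim n\alpha^2$. Consequently, for $w=\bar w^T$ and for every $w\in\mathcal W_T$,
$$\max_iw_i=\widetilde O(1/n),\qquad\Lambda(w)=\widetilde O(1),\qquad\Gamma(w)_{TT}=V_T\Lambda(w)V_T^T+\widetilde O(n^{-1/2}).\tag{10}$$
Moreover, $\Lambda(\bar w^T)\succeq c\alpha I$. The next two lemmas hold on this event and use (E3) only for the first copy.

**LEMMA 2.** *We have $\widehat S\subset S$ and $\widetilde V=VQ+\widetilde O(n^{-1/6})$ for some orthogonal matrix $Q$.*

PROOF. By (10), $\widehat S\subset S$ and $\|V_{S\setminus\widehat S}\|_F=\widetilde O(n^{-1/6})$. By Cauchy–Binet, some $B\subset\widehat S$ has $\det(V_B)^2\ge s^{-r}/2$. Since $\|V_B\|\le1$, its smallest singular value is at least $|\det V_B|$. The choice of $B_0$ and (10) then give $V_{B_0}^{-1}=\widetilde O(1)$.

By (10) again, each regression coefficient in Step 1 equals $V_jV_{B_0}^{-1}+\widetilde O(n^{-1/2})$. The matrix formed there is thus $VV_{B_0}^{-1}+\widetilde O(n^{-1/6})$. All singular values of $VV_{B_0}^{-1}$ are at least one, so orthonormalization proves the claim. ∎

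Replace $V$ by $VQ$ and $z_i$ by $Q^Tz_i$. This preserves (E1)–(E3), so we may take $Q=I$. For anchors, $V_B^{-1}=\widetilde O(1)$ and $V_B^{-1}\widetilde V_B=I+\widetilde O(n^{-1/6})$. By (10), for $w\in\mathcal W_T$ with $T$ containing an anchor,
$$\Lambda(w)\succeq4I\ \Longrightarrow\ w\text{ is feasible in (2)}\ \Longrightarrow\ \Lambda(w)\succeq I/4.\tag{11}$$

### B.2. Existence of good weights

The next lemma bounds the effect of dilution, and shows that few variables can be strongly diluted at once.

**LEMMA 3.** *Fix any $r$-set $B$ and any $k\ge1$. With fewer than $k$ exceptions, every $j\notin B$ admits $w\in\mathcal W_{B\cup j}$ with $\Lambda(w)\succeq4I$ and $\eta(w)\lesssim\psi(k)$.*

PROOF. *One direction.* Fix a unit vector $e$ and a set $J\subset[p]\setminus B$ of size $\ell\le1/\delta$. Put $N=|I(B,J)|$ and $a=\sum_{i\in I(B,J)}(e^Tz_i)^2$.

By (E1) and $N\gtrsim n\alpha^2$, at least half of these rows have $|e^Tz_i|\ge cN/n$. Together with (E2), this gives
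$$a\gtrsim\max\{n\alpha\ell,\ N^3/n^2\}\ge(n\alpha\ell)^{5/6}(N^3/n^2)^{1/6}=(nN)^{1/2}(\alpha\ell)^{5/6}.$$
Since $\alpha\ell\le1$, it follows that $a^2/(N+a)\gtrsim n(\alpha\ell)^{5/3}$.

For $j\in J$, let $a_j=e^T\Lambda(w^{B,j,J})e$ and $q_j=|w^{B,j,J}|^2$. In each row of $I(B,J)$, the basic weights sum to one over $j\in J$. Thus $\sum_ja_j=a$ and $\sum_jq_j\le N$. By Cauchy–Schwarz,
$$\sum_{j\in J}\frac{a_j^2}{q_j+a_j}\ge\frac{a^2}{N+a}.$$
So some $j\in J$ satisfies
$$\frac{q_j}{a_j^2}+\frac1{a_j}\le\theta_\ell:=\frac{C}{n\alpha^{5/3}\ell^{2/3}}.$$

Call $j$ *good for $e$* if some multiple $w$ of a basic weight of $B\cup j$, with multiplier at most $\theta_\ell$, has $e^T\Lambda(w)e=1$ and $\eta(w)\le\theta_\ell$. Taking $w=w^{B,j,J}/a_j$ shows that every $\ell$-set contains a good index. Hence at most $\ell-1$ indices are not good for $e$.

*All directions.* For such a $w$, put $x=\Lambda(w)e$. Then $x^Te=1$ and $\Lambda(w)\succeq xx^T$. By (E1),
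$$|x|^2\le\|\Lambda(w)\|\lesssim(n\theta_\ell)^{1/2}\lesssim1/\alpha.$$
Thus $x^Te'\ge1/2$ whenever $|e'-e|\le c\sqrt\alpha$.

Take a net of the unit sphere with this mesh and with at most $C_1M$ points. All but $C_1M(\ell-1)$ indices are good for every net point. Fix such an index. Its vectors $x$, one for each net point, span $\mathbb R^r$.

Choose $x_1,\dots,x_r$ among them with the largest absolute determinant. By Cramer's rule, every other $x$ is a combination of these with coefficients in $[-1,1]$. This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). It follows that $\sum_lx_lx_l^T\succeq I/(4r)$.

Let $w$ be $16r$ times the sum of the corresponding weights. Then $\Lambda(w)\succeq4I$ and $\eta(w)\lesssim\theta_\ell$. Its coefficient sum is $O(\theta_1)$, so $w\in\mathcal W_{B\cup j}$.

Finally, choose $\ell=\min\{\lceil k/(C_1M)\rceil,\lfloor1/\delta\rfloor\}$. Then $C_1M(\ell-1)<k$ and $\theta_\ell\lesssim\psi(k)$. ∎

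### B.3. Proof of Theorem 3

The loss is at most $2r$, so the complement of the good event contributes $O(1/n)$. On the good event, Lemma 3 with $k=1$ and (11) show that (2) is feasible.

*The variance proxies.* Let $H$ be a set of $k\ge s$ variables. Every $(r+1)$-set that occurs in $\sum_{j\in H}\sigma_j^2$ lies in $H\cup\widehat S$ and occurs for at most $r+1$ values of $j$. Set $\eta_T=0$ if $T$ contains no anchor.

By Lemma 3 and (11), for each $r$-set $B'$ the $i$th largest value of $\eta_{B'\cup l}$ is $O(\psi(i))$. Since $\sum_{B'}\widetilde\pi_{B'}^2=1$,
$$\sum_{j\in H}\sigma_j^2\lesssim\sum_{B'}\widetilde\pi_{B'}^2\sum_{l\in(H\cup\widehat S)\setminus B'}\eta_{B'\cup l}\lesssim\sum_{i\le2k}\psi(i)\lesssim k\psi(k).\tag{12}$$
In particular, the variable of rank $k\ge s$ has $\sigma_j^2\lesssim\psi(k)$.

*Expansion of $Y_j$.* Let $\Theta=\sum_{B\in\mathcal B}\widetilde\pi_B^2V_B^{-1}\widetilde V_B$. The sets that are not anchors carry total weight at most $s^{-r}$, so the smallest singular value of $\Theta$ is at least $1/3$. If the regressions in (3) were exact, we would have $Y=V\Theta$. Thus the pilot error causes no bias in the column space.

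Fix $j$ and an anchor $B\not\ni j$. Write $T=B\cup j$, $w=w^T$, $\Lambda_T=\Lambda(w)$, $\rho=V_jV_B^{-1}$ and $\pi_B=\det V_B$. With $X$ and $W$ now referring to the second copy, $\widehat\rho_{jB}(w)-\rho=N_{jB}\Gamma(w)_{BB}^{-1}$, where
$$N_{jB}=\sum_iw_i\{(W_{ij}-\rho W_{iB})X_{iB}^T+\rho\}=\widetilde O(n^{-1/2}).$$
By (10), (11) and Lemma 2,
$$Y_j=V_j\Theta+\xi_j+\widetilde O(n^{-2/3}),\qquad\xi_j=\sum_{B\in\mathcal B:\,j\notin B}\pi_B^2N_{jB}V_B^{-T}\Lambda_T^{-1}.\tag{13}$$
The remainder has norm at most $n^{-1/2}$.

*Size of $\xi_j$.* Condition on $U$, the pattern and the first copy. The weights are then fixed, and $W$ is standard Gaussian.

Fix a unit vector $e$. For each $B$, define $\phi\in\mathbb R^T$ by $\phi_j=\pi_B$ and $\phi_B=-\pi_B\rho^T$, and put $d=\pi_BV_B^{-T}\Lambda_T^{-1}e$. The term of $\xi_je$ indexed by $B$ is
$$\sum_iw_i\big\{(\phi^TW_{iT})(d^TW_{iB})-\phi_B^Td+\pi_B(\phi^TW_{iT})\,z_i^T\Lambda_T^{-1}e\big\}.$$

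By Cramer's rule, $|\phi_l|=|\pi_{T\setminus l}|$. Since $\pi_BV_B^{-T}$ is the cofactor matrix, $|d_m|\le4\nu_{B\setminus m}$, where $\nu_F^2$ is the sum of the squared $(r-1)$-minors of $V_F$ and $\nu_\varnothing=1$. Cauchy–Binet gives $\sum_{|F|=r-1}\nu_F^2=r$.

Consider the coefficients of $W_{il}W_{im}$ in $\xi_je$, for an ordered pair $(l,m)$. By the triangle inequality and Cauchy–Schwarz, the sum of their squares over $i$ is
$$\lesssim\Big(\sum_{B:\,m\in B,\ l\in T}\eta_T^{1/2}|\pi_{T\setminus l}|\,\nu_{B\setminus m}\Big)^2\le r\sum_{B:\,m\in B,\ l\in T}\eta_T\pi_{T\setminus l}^2.$$
For the linear terms, we have
$$\sum_iw_i^2(z_i^T\Lambda_T^{-1}e)^2\le(\max_iw_i)\,e^T\Lambda_T^{-1}e\le4\eta_T.$$
Since $\sum_B\pi_B^2\le1$, the same argument bounds the sum of the squared coefficients of $W_{il}$ by $4\sum_{B:\,l\in T}\eta_T\pi_{T\setminus l}^2$.

Each $T$ contains an anchor, so Lemma 2 gives $\sum_{l\in T}\pi_{T\setminus l}^2\le2\sum_{l\in T}\widetilde\pi_{T\setminus l}^2$. Summing over $l$ and $m$ shows that (9) applies to $\xi_je$ with $\sigma^2\lesssim\sigma_j^2$. Its matrix is block diagonal over $i$ and has norm $\widetilde O(1/n)$.

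Hence $E|\xi_j|^4\lesssim\sigma_j^4$. For a variable of rank $k>s$, apply (9) with $x=4\log(ek/s)$. Since $\sigma_j^2\lesssim\psi(k)$ and $\psi(k)\ge1/n$, a large enough $C_0$ gives
$$P(|\xi_j|>\tau_j/2)\lesssim(s/k)^4,\qquad E\,|\xi_j|^21\{|\xi_j|>\tau_j/2\}\lesssim\psi(k)(s/k)^2.\tag{14}$$

*Thresholding.* By (13) and $\tau_j\ge2n^{-1/2}$,
$$|\widehat Y_j-V_j\Theta|\le\begin{cases}|\xi_j|+2\tau_j,&j\in S,\\2|\xi_j|\,1\{|\xi_j|>\tau_j/2\},&j\notin S.\end{cases}$$
Also,
$$L(V,\widehat V)=2\|(I-\widehat V\widehat V^T)V\|_F^2\le18\|\widehat Y-V\Theta\|_F^2.$$
Use (12) for the variables in $S$ and for those of rank at most $s$, and use (14) for the others. Since $\psi$ is nonincreasing,
$$E\,L(V,\widehat V)\lesssim s\max_{s\le k\le p}\psi(k)\log(ek/s).$$

For $s\le k\le p$, the quantity $\min(1,M/k)^{2/3}\log(ek/s)$ is at most a constant times each of $(M/s)^{2/3}$, $\log(eM)$ and $\log(ep/s)$. This proves the theorem. ∎

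### B.4. Proof of Proposition 1

The pattern is now independent of $X$. With probability $1-O(1/n)$, every pair $(j,l)$ is jointly observed in $n_{jl}\ge n\delta^2/2$ rows. Condition on such a pattern. Let $\widehat\Sigma_{jl}$ be the average of $X_{ij}X_{il}$ over those rows. It is unbiased for the corresponding entry of $\Sigma=I+VD^2V^T$.

For a unit vector $x$, we have $x^T\widehat\Sigma x=\sum_iX_i^TA_iX_i$, where $(A_i)_{jl}=x_jx_l1\{j,l\in O_i\}/n_{jl}$. Both $\sum_i\|A_i\|_F^2$ and $\max_i\|A_i\|$ are at most $2/(n\delta^2)$, and $\|\Sigma\|\lesssim1$. By (9) and a net argument,
$$E\,Z^2\lesssim\frac{s\log(ep/s)}{n\delta^2},\qquad Z=\max_{|J|\le2s}\|(\widehat\Sigma-\Sigma)_{JJ}\|.$$

Let $\widehat V$ maximize $\operatorname{tr}(\widehat V^T\widehat\Sigma\widehat V)$ over orthonormal matrices with at most $s$ nonzero rows. Then
$$\tfrac\lambda2L(V,\widehat V)\le\operatorname{tr}\{(\widehat\Sigma-\Sigma)(\widehat V\widehat V^T-VV^T)\}\le Z\sqrt{2rL(V,\widehat V)}.$$
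Hence $L(V,\widehat V)\lesssim Z^2$. ∎
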